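\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\law}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\prob}{\stackrel{P}{\longrightarrow}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{On the limits of the Jammalamadaka--Jim\'enez-Gamero--Meintanis test for circular regression with concentrated errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the choice of weights can improve the characteristic function test for wrapped Cauchy errors in circular-circular regression, fitted by maximum likelihood under a nondegenerate design. The theory of Halaj, Klar, Milo\v sevi\'c and Veljovi\'c covers weights with a finite second moment. We prove a lower bound for all of them: against von Mises errors with concentration $\kappa$, as $n,\kappa\to\infty$, the bootstrap test needs a sample size of exact order $\sqrt\kappa$, and below this order its $p$-value tends to one. Among the weights $t^{-p}$, $p>1$, the obstruction disappears exactly when $p<3$. The weight $1/t$, with diagonal terms removed, gives a test whose sample size need not grow with $\kappa$. Its null limit is log-gamma, uniformly over wrapped Cauchy concentrations bounded away from zero. Among positive square-summable weights, only multiples of $1/t$ make the limiting Gaussian quadratic form distribution-free, even after standardization.
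\end{abstract}

\section{Introduction}

Regression of one angle on another is used to compare wind directions, phases of biological rhythms and readings of two instruments. When the covariate predicts the response well, the errors occupy a small part of the circle. This paper concerns model assessment in that situation.

Let $\Omega=\{z\in\mathbb C:|z|=1\}$. The wrapped Cauchy law $WC(\delta)$ has density $(1-\delta^2)/(2\pi|z-\delta|^2)$ on $\Omega$. If $\delta=e^{-\gamma}$, it is the law of $e^{i\gamma X}$, where $X$ denotes a standard Cauchy variable throughout. Kato, Shimizu and Shieh \cite{KSS} introduced the model
\begin{equation}\label{model}
Y_j=m_\beta(x_j)\,\varepsilon_j,\qquad m_\beta(x)=\beta_0\frac{x+\beta_1}{1+\overline{\beta_1}x},\qquad j=1,\dots,n,
\end{equation}
with $x_j,\beta_0\in\Omega$, $\beta_1\in\mathbb C$ and i.i.d.\ errors $\varepsilon_j=e^{i\theta_j}$. The hypothesis of interest is
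\[
H_0:\ \varepsilon_j\sim WC(\delta)\ \text{ for some }\delta\in(0,1).
\]
Halaj, Klar, Milo\v sevi\'c and Veljovi\'c \cite{HKMV} test $H_0$ by applying the weighted characteristic function statistic of \cite{JJM} to the residuals. They obtain its null limit for fixed $\delta$ and weights with $\sum_tt^2\omega(t)<\infty$. The limit is not distribution-free, and they calibrate the test by a parametric bootstrap. In their simulations it mostly outperforms the tests of Kuiper and Watson.

Our goal is to determine what a better weight can achieve. The second moment condition looks technical, but it forces a loss of power. Every test satisfying it needs of order $\sqrt\kappa$ observations to detect von Mises errors with large concentration $\kappa$. We show that the exponent in this condition is the right boundary. We then exhibit a weight beyond it for which a bounded sample size suffices and no bootstrap is needed, and we prove a uniqueness theorem for that weight.

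Several ingredients come from earlier work. The M\"obius invariance of the Cauchy family is developed in \cite{McC}. The closest recent paper is that of Bol\'on and Paindaveine \cite{BP}. For i.i.d.\ spherical Cauchy data they apply projection-based uniformity tests after a fitted M\"obius transformation. They prove exact distribution-freeness and show that estimation deletes the first harmonic from the limit. The same deletion occurs in our Theorem \ref{th:harm}. The logarithmic kernel in that theorem was used by Pycke \cite{Pyc} to test uniformity; our task is to control this singular kernel at regression residuals, uniformly as $\delta\to1$. Arazy and Fisher \cite{AF} characterized the Dirichlet space by M\"obius invariance. Theorem \ref{th:unique} is a relative of their result in which only spectra, up to scale, are assumed to agree. Finally, Cauchy tests on the line degenerate when the user concentrates the weight at the origin \cite{GH,EEK}. On the circle, concentrated data force such a degeneration for every weight allowed in \cite{HKMV}. To our knowledge, the resulting sample size thresholds and the uniqueness theorem are new.

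Section \ref{sec:stat} defines the statistics, Section \ref{sec:asy} states the results, and Section \ref{sec:emp} relates them to the numerical findings of \cite{HKMV}. The assumptions and proofs are in the appendices.

\section{Test statistics}\label{sec:stat}

Let $(\widehat\beta,\widehat\delta)$ be a global maximizer of the wrapped Cauchy likelihood (MLE), defined arbitrarily if none exists. Put $\widehat\gamma=-\log\widehat\delta$, $\widehat\varepsilon_j=Y_j/m_{\widehat\beta}(x_j)$ and $\varphi_n(t)=n^{-1}\sum_j\widehat\varepsilon_j^{\,t}$. The statistic of \cite{HKMV} is
\[
T_n=n\sum_{t\ge1}|\varphi_n(t)-\widehat\delta^{\,t}|^2\omega(t).
\]
Let $T_n^*$ be the same statistic, refitted on a sample from \eqref{model} with parameter $\widehat\beta$ and $WC(\widehat\delta)$ errors. The bootstrap $p$-value is $\widehat p_n=\PP^*(T_n^*\ge T_n)$, and the test rejects when $\widehat p_n\le\alpha$.

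For $\omega(t)=1/t$ the series diverges because of the diagonal terms in $|\varphi_n(t)|^2$, so we omit them. If $U=(z-\delta)/(1-\delta z)$ and $U'=(z'-\delta)/(1-\delta z')$, summing four logarithmic series gives
\begin{equation}\label{log}
\sum_{t\ge1}\frac{(z^t-\delta^t)\overline{(z'^t-\delta^t)}}{t}=-\log(1-U\overline{U'}),\qquad |z|,|z'|\le1,\quad z\overline{z'}\ne1 .
\end{equation}
The off-diagonal part of $T_n$ with weight $1/t$ is therefore
\[
H_n=-\frac1n\sum_{j\ne k}\log|\widehat U_j-\widehat U_k|,\qquad \widehat U_j=\frac{\widehat\varepsilon_j-\widehat\delta}{1-\widehat\delta\,\widehat\varepsilon_j}.
\]
We set $V_n=\exp(-H_n-c_E)$, where $c_E$ is Euler's constant, and reject for small $V_n$.

\section{Asymptotic properties}\label{sec:asy}

Limits are taken as $n\to\infty$, and the parameters may depend on $n$. Appendix \ref{app:ass} lists three assumptions. Assumption C is the condition $0<M:=\sum_tt^2\omega(t)<\infty$. Assumption D says that the design is nondegenerate. Assumption E describes the alternatives: $\theta_j=\gamma_nZ_{nj}$ with $\gamma_n\to0$, where the $Z_{nj}$ are symmetric, uniformly integrable and asymptotically unimodal. Von Mises errors with concentration $\kappa_n\to\infty$ satisfy it with $\gamma_n=c_0/\sqrt{\kappa_n}$, where $c_0\approx0.61$. Under both $H_0$ and Assumption E we write $\delta_n=e^{-\gamma_n}$.

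Let $l^2_\omega$ be the sequence space with norm $\|z\|_\omega^2=\sum_{t\ge1}|z(t)|^2\omega(t)$, and let $\Pi$ be a Poisson process on $\mathbb R$ with intensity $dy/(\pi y^2)$. Define $W_0(t)=t(1+iX)$, $W_\infty(t)=0$ and
\[
W_\lambda(t)=t+\frac1\lambda\lim_{\eta\downarrow0}\sum_{y\in\Pi,\ |y|>\eta}(e^{it\lambda y}-1),\qquad 0<\lambda<\infty .
\]

\begin{theorem}\label{th:lower}
Let Assumptions C and D hold, and let $\gamma_n\to0$ and $n\gamma_n\to\lambda\in[0,\infty]$.
\begin{enumerate}
\item[(a)] Under $H_0$, $T_n/(n\gamma_n^2)\law\|W_\lambda\|_\omega^2$. If $\lambda<\infty$, then $\widehat p_n$ is asymptotically uniform on $(0,1)$.
\item[(b)] Under Assumption E, $T_n/(n\gamma_n^2)\prob M$ and
\[
\widehat p_n\prob\pi_\omega(\lambda):=\PP(\|W_\lambda\|^2_\omega\ge M).
\]
\item[(c)] The function $\pi_\omega$ is continuous, $\pi_\omega(0)=1$, and $\pi_\omega(\lambda)\le2/\lambda$.
\end{enumerate}
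\end{theorem}

The limit in (b) does not involve the shape of the errors. For these alternatives the $p$-value is asymptotically a function of $n(1-\widehat\delta)$ alone. By (a), the cause is not a failure of the bootstrap calibration.

\begin{corollary}\label{cor}
Let Assumption D hold, let $\alpha\in(0,1)$, and let the errors be von Mises with $\kappa_n\to\infty$.
\begin{enumerate}
\item[(a)] For each $\omega$ satisfying Assumption C there is $c>0$ such that the power of the bootstrap test tends to $0$ if $n\le c\sqrt{\kappa_n}$. It tends to $1$ if $\liminf n/\sqrt{\kappa_n}>2/(c_0\alpha)$.
\item[(b)] For each deterministic sequence of weights $\omega_n$ satisfying Assumption C, $\widehat p_n\prob1$ whenever $\kappa_n$ grows fast enough.
\end{enumerate}
\end{corollary}

Theorem \ref{th:lower} covers $\omega(t)=t^{-p}$ for $p>3$. The next result treats the other summable powers.

\begin{theorem}\label{th:power}
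Let Assumptions D and E hold, and let $\omega(t)=t^{-p}$.
\begin{enumerate}
\item[(a)] If $p=3$ and $\log n/\log(1/\gamma_n)\to\nu\in[0,1)$, then $\widehat p_n\prob\frac2\pi\arccos\sqrt\nu$.
\item[(b)] If $1<p<3$, then $\widehat p_n\prob0$, however fast $\gamma_n$ tends to zero.
\end{enumerate}
\end{theorem}

At $p=3$ the power thus passes from $0$ to $1$ at $n=\gamma_n^{-\cos^2(\pi\alpha/2)+o(1)}$, so the exponent depends on the level. We now turn to the weight $1/t$.

\begin{theorem}\label{th:harm}
Let Assumption D hold.
\begin{enumerate}
\item[(a)] Under $H_0$, for every sequence $\delta_n\in(0,1)$ bounded away from $0$, $V_n$ converges in law to the gamma distribution with density $ve^{-v}$, $v>0$.
\item[(b)] Under Assumption E, $V_n\prob0$, however fast $\gamma_n$ tends to zero.
\end{enumerate}
\end{theorem}

Hence $1-(1+V_n)e^{-V_n}$ is an asymptotically exact $p$-value, uniformly in $\delta\in[\delta_0,1)$ for each $\delta_0>0$. Since (b) holds along all sequences, for a given design and level there are $n_0,\kappa_0$ such that the power against von Mises errors exceeds $0.99$ for all $n\ge n_0$ and $\kappa\ge\kappa_0$. The gain over the tests in Corollary \ref{cor}(a) is a factor of order $\sqrt\kappa$ in sample size.

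It remains to ask whether another weight also avoids the bootstrap. Let $\mathcal G_\delta$ be a centered, circularly symmetric complex Gaussian sequence with covariance
\begin{equation}\label{kernel}
K_\delta(s,t)=\delta^{|s-t|}-\delta^{s+t}-st\,\delta^{s+t-2}(1-\delta^2)^2,\qquad s,t\ge1 .
\end{equation}
Under $H_0$ with fixed $\delta$ and Assumptions C and D, $T_n\law\|\mathcal G_\delta\|^2_\omega$. This is the limit theorem of \cite{HKMV} for the MLE; we verify the form \eqref{kernel} in Appendix \ref{app:unique}. The centered quadratic form
\[
L(\omega,\delta)=\sum_{t\ge1}\omega(t)\big(|\mathcal G_\delta(t)|^2-K_\delta(t,t)\big)
\]
converges in $L^2$ for every square-summable $\omega$.

\begin{theorem}\label{th:unique}
Let $\omega(t)>0$ for all $t\ge1$ and $\sum_t\omega(t)^2<\infty$. The laws of $L(\omega,\delta)$, $0<\delta<1$, coincide up to location and scale if and only if $\omega(t)=c/t$ for some $c>0$.
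\end{theorem}

In particular, if a positive weight satisfies Assumption C, no statistic $(T_n-b(\widehat\delta))/a(\widehat\delta)$ with continuous $a>0$ and $b$ is asymptotically distribution-free. For general square-summable weights the theorem concerns $L(\omega,\delta)$ itself, and we do not claim a limit theorem for the residual statistic.

\section{Relation to the empirical study}\label{sec:emp}

Our results are asymptotic, and we report no new simulations. The von Mises alternatives in \cite{HKMV} have $\kappa\le7$ and $n\ge25$, so $n\gamma_n>5$ and the region of small $\lambda$ is not explored. The setting closest to it is $\kappa=7$, $n=25$. There, Table 4 of \cite{HKMV} gives powers of 5--6\% for $T_n$, against 13\% for Kuiper's test and 11\% for Watson's. At $n=50$ the order is reversed.

The blood pressure data in Example 2 of \cite{HKMV} have $n=10$ and $\widehat\delta=0.97$, so $n\widehat\gamma\approx0.3$. Theorem \ref{th:lower} suggests that the large $p$-values of $T_n$ in that example say little about light-tailed alternatives. On the other hand, $H_n$ is meant for continuous data: it is infinite when two residuals coincide, as can happen after rounding.

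\appendix

\section{Assumptions}\label{app:ass}

\noindent\textbf{Assumption C} (weights, as in \cite{HKMV}). $\omega\ge0$ and $0<M=\sum_{t\ge1}t^2\omega(t)<\infty$.

\medskip\noindent\textbf{Assumption D} (design). The covariates are deterministic, the true parameter has $|\beta_1|\ne1$, and the empirical law of $m_\beta(x_1),\dots,m_\beta(x_n)$ converges weakly to an atomless law $Q$.

\medskip\noindent\textbf{Assumption E} (errors). $\theta_j=\gamma_nZ_{nj}$ with $\gamma_n\to0$. For each $n$ the $Z_{nj}$ are i.i.d.\ and symmetric. They are uniformly integrable and converge in law to a variable $Z$ whose density is even and nonincreasing on $(0,\infty)$. The scale is normalized by $\E(1+Z^2)^{-1}=1/2$.

\medskip
For fixed $\beta$ with $|\beta_1|\neq1$, Assumption D holds almost surely for i.i.d.\ covariates with an atomless law. For von Mises errors $\theta\in(-\pi,\pi]$, the variable $\sqrt\kappa\,\theta$ converges to a standard normal $N$ with uniformly Gaussian tails. So Assumption E holds with $c_0$ defined by $\E\{c_0^2/(c_0^2+N^2)\}=1/2$.

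\section{The maximum likelihood estimator}\label{app:mle}

Below, $c$ and $C$ denote positive constants that do not depend on $n$. Under $H_0$ we also write $\theta_j=\gamma_nZ_{nj}$, now with standard Cauchy $Z_{nj}$. We include in the regression family the reflections $x\mapsto\beta_0\bar x$, which correspond to $\beta_1=\infty$.

\begin{lemma}\label{lem}
Let Assumption D hold, together with either Assumption E or $H_0$ with $\gamma_n$ bounded. Then the MLE exists with probability tending to one, and
\[
\sup_{x\in\Omega}|m_{\widehat\beta}(x)-m_\beta(x)|=o_p(\gamma_n),\qquad \widehat\gamma/\gamma_n\prob1 .
\]
\end{lemma}

\begin{proof}
\emph{Coordinates.} The family is closed under composition with $m_\beta^{-1}$. Replacing $x_j$ by $m_\beta(x_j)$, we may take the true map to be the identity. Every member has the form $xe^{i\Delta_s(x)}$, where
\[
\Delta_s=2\arg\zeta,\qquad \zeta(x)=a+b\bar x,\qquad |a|^2+|b|^2=1,\quad \Re a\ge0,\qquad s=(\Im a,\Re b,\Im b).
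\]
With $v(x)=(1,-\Im x,\Re x)$ we have $\Im\zeta=s\cdot v$. Hence
\begin{equation}\label{Delta}
|\sin(\Delta_s/2)|\ge|s\cdot v|/\sqrt2,\qquad \Delta_s=2s\cdot v+O(|s|^2)\quad(s\to0).
\end{equation}
Put $g=(1-\delta)/(1+\delta)$. Its true value is $g_n=\tanh(\gamma_n/2)\asymp\gamma_n$. Up to a constant, the negative log-density of $WC(\delta)$ is
\begin{equation}\label{rho}
\rho_g(\theta)=\log\{g\cos^2(\theta/2)+g^{-1}\sin^2(\theta/2)\}.
\end{equation}
Write $s=g_nS$ and $g=g_nG$. The MLE minimizes
\[
F_n(S,G)=\frac1n\sum_j\log\Big(G+\frac{(1-g^2)r_j^2}{G}\Big),\qquad r_j=\frac1{g_n}\Big|\sin\frac{\theta_j-\Delta_s(x_j)}2\Big| .
\]
Since $g\le1$ and $g_nr_j\le1$, the $j$th summand is at least $\log\max(G,r_j^2/G)$.

\emph{Localization.} All random statements in this step hold with probability tending to one. At $S=0$ we have $r_j\le C|Z_{nj}|$, so $F_n(0,1)\le C$. We claim that, simultaneously for all $S$,
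\begin{equation}\label{most}
r_j\ge c\max(1,|S|)\quad\text{for at least }3n/4\text{ indices }j.
\end{equation}
For $S\ne0$ the function $S\cdot v$ has at most two zeros, and $Q$ is atomless. By weak convergence and compactness of the unit sphere, for large $n$ and every $S$ we have $|S\cdot v(x_j)|\ge c|S|$ for at least $7n/8$ indices. Also $|\sin(\theta_j/2)|\le Cg_n$ for at least $7n/8$ indices. With \eqref{Delta} this gives $r_j\ge c|S|-C$ for $3n/4$ indices, which proves \eqref{most} for large $|S|$.

For the remaining $S$ it suffices to have $r_j>c$ for $3n/4$ indices. For small $c$ and large $n$, $\PP(r_j\le c)\le1/8$ uniformly in $j$ and $S$. Under $H_0$ this holds because the density is at most $1/(2\pi g_n)$, and under Assumption E because $Z$ has a continuous law. Except for the $o(n)$ indices with $\zeta(x_j)=0$, the event $r_j\le c$ reads
\[
|\varepsilon_j\overline{\zeta(x_j)}-\zeta(x_j)|^2\le4c^2g_n^2|\zeta(x_j)|^2 .
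\]
These are sublevel sets of trigonometric polynomials of bounded degree, so they form a Vapnik--Chervonenkis class. The uniform law of large numbers for such classes completes the proof of \eqref{most}.

It follows that $F_n\ge\log G$ and $F_n\ge-\frac12\log G+\frac32\log\{c\max(1,|S|)\}$. Thus $|S|$, $G$ and $1/G$ are bounded on the set $\{F_n\le F_n(0,1)\}$.

\emph{Identification.} Pass to a subsequence on which $\gamma_n$ converges. On the compact set just found, the summands are bounded in modulus by $C+\log(1+Z_{nj}^2)$, which is uniformly integrable. If $\gamma_n\to0$, then by \eqref{Delta} $F_n$ converges uniformly in probability to
\[
F(S,G)=\int\E\log\{G+(Z-S\cdot v(x))^2/G\}\,dQ(x).
\]
Symmetry and unimodality give $F(S,G)>F(0,G)$ for $S\ne0$. The function $F(0,G)$ is strictly convex in $\log G$, with derivative $2\E(1+Z^2)^{-1}-1=0$ at $G=1$. This last identity also holds for the Cauchy law.

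If $\lim\gamma_n>0$, we are under $H_0$. The summands are then bounded, and continuous except where $\zeta(x)=0$, which for each $s$ is a $Q$-null set. So $F_n$ converges uniformly in probability to a constant plus a Kullback--Leibler divergence, which by \eqref{Delta} vanishes only at $(0,1)$.

In both cases the limit is continuous with unique minimizer $(0,1)$, and $F_n$ is continuous near that point. Hence the minimum is attained with probability tending to one, and $(\widehat S,\widehat G)\prob(0,1)$.
\end{proof}

We use the following consequence for the bootstrap. Every subsequence has a further subsequence along which the conclusions of Lemma \ref{lem} hold almost surely. Along it, the bootstrap model is a null model satisfying Assumption D, with scale $\widehat\gamma\sim\gamma_n$. Each null limit in Appendix \ref{app:lower} therefore holds, in probability, for the bootstrap law as well.

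\section{Proofs of Theorem \ref{th:lower}, Corollary \ref{cor} and Theorem \ref{th:power}}\label{app:lower}

Put
\[
w_n(t)=\frac{n^{-1}\sum_j\varepsilon_j^t-\delta_n^t}{\gamma_n},\qquad \widehat w_n(t)=\frac{\varphi_n(t)-\widehat\delta^{\,t}}{\gamma_n},
\]
so that $T_n=n\gamma_n^2\|\widehat w_n\|_\omega^2$. By Lemma \ref{lem} there is $e_n=o_p(1)$ with
\begin{equation}\label{resid}
|\widehat w_n(t)-w_n(t)|\le\min(te_n,4/\gamma_n)\qquad\text{for all }t.
\end{equation}
Let $\bar Z_n=n^{-1}\sum_jZ_{nj}$. The inequality $|e^{iy}-1-iy|\le\min(2|y|,y^2)$ gives, for $\eta>0$,
\begin{equation}\label{taylor}
\max_{t\le\eta/\gamma_n}\Big|\frac{w_n(t)}t-1-i\bar Z_n\Big|\le\eta+\frac1n\sum_j\min(2|Z_{nj}|,\eta Z_{nj}^2).
\end{equation}

\emph{Under Assumption E}, $\bar Z_n\prob0$, and the mean of the right side of \eqref{taylor} tends to zero with $\eta$, uniformly in $n$. Moreover,
\begin{equation}\label{altbound}
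\sup_t|w_n(t)|/t\le1+n^{-1}\textstyle\sum_j|Z_{nj}|=O_p(1).
\end{equation}

\emph{Under $H_0$}, $\bar Z_n$ is standard Cauchy and $\sum_jZ_{nj}^2=O_p(n^2)$. For any deterministic $N_n\ge1$, \eqref{taylor} yields
\begin{equation}\label{nulllow}
\max_{t\le N_n}|w_n(t)/t-1-i\bar Z_n|=O_p(N_nn\gamma_n).
\end{equation}
Let $A_R=\{\max_j|Z_{nj}|\le Rn\}$, so that $\PP(A_R)\ge1-1/R$. We have
\begin{equation}\label{moments}
\E|w_n(t)|^2=\frac{1-\delta_n^{2t}}{n\gamma_n^2}\le\min\Big(\frac{2t}{n\gamma_n},\frac1{n\gamma_n^2}\Big),\qquad
\E\{|w_n(t)|^2;A_R\}\le(1+R)t^2 .
\end{equation}
To see the second bound, note that on $A_R$
\[
w_n(t)=\frac{1-\delta_n^t}{\gamma_n}+\frac1{n\gamma_n}\sum_j(e^{it\gamma_nZ_{nj}}-1)\mathbf 1\{|Z_{nj}|\le Rn\}.
\]
The right side has mean in $[0,t]$ and variance at most $t^2n^{-1}\E\{X^2;|X|\le Rn\}\le Rt^2$.

\begin{proof}[Proof of Theorem \ref{th:lower}]
By \eqref{resid} and Assumption C we may replace $\widehat w_n$ by $w_n$. By \eqref{altbound} and \eqref{moments}, the tail $\sum_{t>N}|w_n(t)|^2\omega(t)$ tends to zero in probability as $N\to\infty$, uniformly in $n$. So only finite-dimensional limits are needed.

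Under Assumption E, \eqref{taylor} gives $w_n(t)\prob t$, and hence $\|w_n\|^2_\omega\prob M$. Under $H_0$, the cases $\lambda=0$ and $\lambda=\infty$ follow from \eqref{nulllow} and \eqref{moments}. For $0<\lambda<\infty$, the points $Z_{nj}/n$ converge to $\Pi$ on $\{|y|>\eta\}$. For fixed $t$, the points in $[-\eta,\eta]$ contribute to $(n\gamma_n)^{-1}\sum_j(\varepsilon_j^t-1)$ a term whose mean and variance are $O(\eta)$, uniformly in $n$. Since $(1-\delta_n^t)/\gamma_n\to t$, we obtain $w_n\law W_\lambda$ in $l_\omega^2$.

Next we show that $\|W_\lambda\|_\omega^2$ has no atoms when $\lambda<\infty$. For $\lambda=0$ it equals $M(1+X^2)$. For $\lambda>0$, write the points of $\Pi$ as $\sigma_ky_k$, with $y_k\downarrow0$ and independent fair signs $\sigma_k$, and condition on $(y_k)$. Then $\Re W_\lambda$ is fixed, and
\[
\Im W_\lambda=\sum_k\sigma_k\xi_k,\qquad \xi_k(t)=\sin(t\lambda y_k)/\lambda .
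\]
By dominated convergence $\xi_k/y_k\to(t)_{t\ge1}$ in $l^2_\omega$, so $\langle\xi_k,\xi_l\rangle_\omega>0$ for all large $k,l$. Suppose that an event $\{\|\sum_k\sigma_k\xi_k\|_\omega^2=u\}$ has positive probability. Approximate it by an event that depends on finitely many signs. This shows that, for all large $k\ne l$, some sign sequence in the event stays in it when $\sigma_k$, $\sigma_l$ or both are flipped. But the alternating sum of the four squared norms is $\pm8\langle\xi_k,\xi_l\rangle_\omega\ne0$, a contradiction.

The bootstrap law of $T_n^*/(n\gamma_n^2)$ converges to that of $\|W_\lambda\|_\omega^2$, so the statements on $\widehat p_n$ follow.

For (c), we have $\pi_\omega(0)=\PP(1+X^2\ge1)=1$. Fatou's lemma and \eqref{moments} give $\E\|W_\lambda\|_\omega^2\le2M/\lambda$, and Markov's inequality gives the upper bound. The convergence $w_n\law W_\lambda$ holds along every sequence with $n\gamma_n\to\lambda$. A diagonal argument then shows that the law of $W_\lambda$ is weakly continuous in $\lambda$. As there is no atom at $M$, $\pi_\omega$ is continuous.
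\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (a), choose $c$ with $\pi_\omega>\alpha$ on $[0,c_0c]$, and apply Theorem \ref{th:lower} along subsequences on which $n\gamma_n$ converges.

For (b), normalize $\sum_tt^2\omega_n(t)=1$ and choose $N_n\ge1$ with $\sum_{t>N_n}t^2\omega_n(t)\le1/n$. Let $\kappa_n$ be so large that $N_nn\gamma_n\to0$. By \eqref{resid}--\eqref{moments}, $T_n/(n\gamma_n^2)$ tends to $1$ under the alternative and to $1+X^2$ under $H_0$. Hence $\widehat p_n\prob1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:power}]
We use the elementary bounds
\begin{equation}\label{sum}
\sum_{t\ge1}t^{-p}\min(1,tx)^2\le
\begin{cases}Cx^{p-1},&1<p<3,\ x>0,\\ Cx^2(1+\log(1/x)),&p=3,\ 0<x\le1.\end{cases}
\end{equation}

(a) Put $\ell_n=\log(1/\gamma_n)$. By \eqref{resid} and \eqref{sum}, $\|\widehat w_n-w_n\|_\omega^2=o_p(\ell_n)$.

Under Assumption E, apply \eqref{taylor} with $\eta=\ell_n^{-1/4}$. The frequencies $t\le\eta/\gamma_n$ contribute $(1+o_p(1))\ell_n$ to $\|w_n\|_\omega^2$. Since $|w_n|\le2/\gamma_n$, the others contribute $O(\eta^{-2})=o(\ell_n)$.

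Under $H_0$, take $N_n=(n\gamma_n\ell_n^{1/2})^{-1}$, so that $\log N_n\sim(1-\nu)\ell_n$. By \eqref{nulllow}, the frequencies $t\le N_n$ contribute $(1+\bar Z_n^2+o_p(1))\log N_n$. By \eqref{moments}, the others contribute $O(\ell_n^{1/2})$ in mean. Therefore
\[
\widehat p_n\prob\PP\{(1-\nu)(1+X^2)\ge1\}=\tfrac2\pi\arccos\sqrt\nu .
\]

(b) Now $\|\widehat w_n-w_n\|_\omega^2=o_p(\gamma_n^{p-3})$. Under $H_0$, \eqref{moments} and \eqref{sum} with $x=\gamma_n\sqrt n$ give
\[
\E\{\|w_n\|^2_\omega;A_R\}\le C(1+R)\gamma_n^{p-3}n^{(p-3)/2},
\]
so $\|\widehat w_n\|_\omega^2=o_p(\gamma_n^{p-3})$. Under Assumption E, fix a small $\eta$. By \eqref{taylor} and the law of large numbers, with probability tending to one $|w_n(t)|\ge t/2$ for all $t\le\eta/\gamma_n$, and hence $\|\widehat w_n\|^2_\omega\ge c\gamma_n^{p-3}$. Thus $\widehat p_n\prob0$.
\end{proof}

\section{Proof of Theorem \ref{th:harm}}\label{app:harm}

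We keep the coordinates of Appendix \ref{app:mle}. Steps 1--4 prove (a), and Step 5 proves (b).

\medskip\emph{Step 1: local form of the model.} Under $H_0$ the variables $U_j=e^{iu_j}=(\varepsilon_j-\delta_n)/(1-\delta_n\varepsilon_j)$ are independent and uniform. At a parameter $\vartheta=(S,\log G)$ near $0$, the transformed residual is $\Psi_j(U_j)$ for an automorphism $\Psi_j$ of the disc. Indeed, $\tan(u_j/2)=\tan(\theta_j/2)/g_n$, so in the coordinate $z=\tan(u/2)$ the map $\Psi_j$ is
\begin{equation}\label{Psi}
z\longmapsto\frac{z-d_j}{G(1+g_n^2d_jz)},\qquad d_j=\frac{S\cdot v(x_j)}{\Re\zeta(x_j)} .
\end{equation}
It is the identity at $\vartheta=0$. Near $0$, its coefficients have derivatives in $\vartheta$ that are bounded uniformly in $j$ and $n$. The log-likelihood ratio of observation $j$ is $\log|\Psi_j'(e^{iu_j})|$, so its derivatives in $(\vartheta,u_j)$ are uniformly bounded too. The score at $0$ is
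\[
\big((1-g_n^2)v(x_j)\sin u_j,\ -\cos u_j\big).
\]
The average information matrix is bounded below, because $Q$ is atomless and $g_n$ is bounded away from $1$. Put $\tau=\sqrt n\,\vartheta\in\mathbb R^4$. Lemma \ref{lem} and a Taylor expansion of the score give $\widehat\tau=O_p(1)$.

From \eqref{rho}, $\partial_\theta\rho_g=\frac12(g^{-1}-g)\sin u$ and $g\,\partial_g\rho_g=\cos u$, where $\tan(u/2)=\tan(\theta/2)/g$. With probability tending to one, the likelihood equations for $\beta_0$ and $\delta$ therefore give
\begin{equation}\label{score}
\textstyle\sum_j\widehat U_j=0 .
\end{equation}
Fix $R$. Let $B_n$ be the event that the MLE exists, $|\widehat\tau|\le R$, and the Hessian of the log-likelihood in $\tau$ is at most $-cI$ on $|\tau|\le R+1$. For small $c$, $\liminf_n\PP(B_n)\to1$ as $R\to\infty$.

\medskip\emph{Step 2: the residuals are separated.} Fix $j\ne k$. Fix all $u_l$, $l\ne j$, at values for which $B_n$ holds for at least one $u_j$. Changing $u_j$ changes the gradient in $\tau$ by $O(n^{-1/2})$ and the Hessian by $O(n^{-1})$. Hence for every $u_j$ there is exactly one critical point $\tau(u_j)$ in $|\tau|<R+1$, and it equals $\widehat\tau$ on $B_n$. The implicit function theorem gives $\tau'(u_j)=O(n^{-1/2})$.

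The angle between $\Psi_j(U_j)$ and $\Psi_k(U_k)$, evaluated at $\tau(u_j)$, thus has derivative $1+O(n^{-1/2})$ in $u_j$, and so it has a bounded density. A union bound over the pairs gives
\begin{equation}\label{gap}
\PP\big(B_n,\ \min_{j\ne k}|\widehat U_j-\widehat U_k|\le n^{-3}\big)=O(n^{-1}).
\end{equation}

\medskip\emph{Step 3: removing the estimator.} Define
\[
h(z,w)=-\log|z-w|-\Re(z\bar w)=\sum_{t\ge2}\frac{\Re\{(z\bar w)^t\}}t,\qquad
J_n(\tau)=\frac1n\sum_{j\ne k}h(\Psi_j(U_j),\Psi_k(U_k)).
\]
By \eqref{score}, $H_n=J_n(\widehat\tau)-1$. Fix a deterministic $\tau$ with $|\tau|\le R$ and an exponent $q\ge2$, and put
\[
D_{jk}=h(\Psi_j(U_j),\Psi_k(U_k))-h(U_j,U_k).
\]
The point $z'=\Psi_k^{-1}\Psi_j(U_j)$ satisfies $|z'-U_j|=O(n^{-1/2})$, and
\[
|\Psi_j(U_j)-\Psi_k(U_k)|=|z'-U_k|\,(1+O(n^{-1/2})).
\]
For $z,z'\in\Omega$, splitting the integral at $|w-z|=2|z-z'|$ shows that
\[
\int_\Omega\big|\log|z-w|-\log|z'-w|\big|^q\,|dw|\le C_q|z-z'| .
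\]
Hence $\E(|D_{jk}|^q\mid U_j)\le C_qn^{-1/2}$.

The mean value property gives $\E\{\Psi_k(U_k)^t\}=\Psi_k(0)^t$, and $\Psi_k(0)=O(n^{-1/2})$. Since the series for $h$ starts at $t=2$, we get $\E(D_{jk}\mid U_j)=O(n^{-1})$ and $\E D_{jk}=O(n^{-2})$. The constant and linear parts of the Hoeffding decomposition of $J_n(\tau)-J_n(0)$ therefore have $L^q$ norm $O(n^{-1/2})$.

Let $\widetilde D_{jk}=D_{jk}+O(n^{-1})$ be the degenerate part. Rosenthal's inequality, applied given $U_j$, yields $\|\sum_{k<j}\widetilde D_{jk}\|_q\le C_qn^{1/4}$. These sums are martingale differences in $j$. By Burkholder's inequality their total has $L^q$ norm at most $C_qn^{3/4}$. Thus
\[
\|J_n(\tau)-J_n(0)\|_q\le C_qn^{-1/4}.
\]
Take an $n^{-5}$-net of $\{|\tau|\le R\}$ with $O(n^{20})$ points. Markov's inequality with $q=84$ shows that the maximum of $|J_n(\tau)-J_n(0)|$ over the net is $o_p(1)$. If all distances in \eqref{gap} exceed $n^{-3}$, moving $\widehat\tau$ to the nearest net point changes $J_n$ by $O(n^{-1})$. Letting $R\to\infty$, we conclude that $H_n=J_n(0)-1+o_p(1)$.

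\medskip\emph{Step 4: the limit law.} Under the uniform law, the kernel $h$ is degenerate and square integrable, with double eigenvalues $1/(2t)$, $t\ge2$. The limit theorem for degenerate $U$-statistics \cite[Section 5.5.2]{Ser} gives
\[
H_n\law H=-1+\sum_{t\ge2}\frac{E_t-1}t,
\]
with independent standard exponential $E_t$. For imaginary $s$, the Weierstrass product gives
\[
\E e^{-s(H+c_E)}=e^{s(1-c_E)}\prod_{t\ge2}\frac{e^{s/t}}{1+s/t}=\Gamma(2+s)=\int_0^\infty v^s\,ve^{-v}\,dv .
\]
This proves (a).

\medskip\emph{Step 5: the alternative.} Under Assumption E, Lemma \ref{lem} and \eqref{Psi} show that the empirical law of the $\widehat U_j$ converges in probability to the law of $(1+iZ)/(1-iZ)$. This law is not uniform, because $Z$ is integrable and so is not Cauchy. Hence $\psi_n(t)=n^{-1}\sum_j\widehat U_j^t$ has a nonzero limit for some $t=t_0\ge1$.

For $z\in\Omega$ and $0<r<1$ we have $|1-rz|^2\ge r|1-z|^2$. With $r=1-1/n$ this gives
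\[
H_n\ge\sum_{t\ge1}\frac{r^t}t\big(n|\psi_n(t)|^2-1\big)+\frac{n-1}2\log r\ge\frac{nr^{t_0}}{t_0}|\psi_n(t_0)|^2-\log n-\frac12 .
\]
The right side tends to infinity in probability. \qed

\section{Proof of Theorem \ref{th:unique}}\label{app:unique}

\emph{Step 1: the covariance, and sufficiency.} Expand $((U+\delta)/(1+\delta U))^t=\delta^t+\sum_{k\ge1}c_{tk}U^k$. The coefficients are real, and $c_{t1}=t\delta^{t-1}(1-\delta^2)$. Put $\chi_t(U;\delta)=\sum_{k\ge2}c_{tk}U^k$. By \eqref{score},
\[
\sqrt n(\varphi_n(t)-\widehat\delta^{\,t})=n^{-1/2}\sum_j\chi_t(\widehat U_j;\widehat\delta)=n^{-1/2}\sum_j\chi_t(U_j;\delta)+o_p(1).
\]
The last step is a Taylor expansion in $\vartheta$. Its linear coefficients have mean zero, because $\E\chi_t(\Psi_j(U_j);\cdot)=\chi_t(\Psi_j(0);\cdot)=O(|\vartheta|^2)$. We have $\E\chi_s\chi_t=0$ and $\E\chi_s\overline{\chi_t}=\sum_{k\ge2}c_{sk}c_{tk}=K_\delta(s,t)$. The left side above differs from $n^{-1/2}\sum_j(\varepsilon_j^t-\delta^t)$ by $tO_p(1)$, uniformly in $t$, so Assumption C controls the tails. This verifies \eqref{kernel}.

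Write $\omega_t=\omega(t)$, $\Lambda=\diag(\sqrt{\omega_t})$ and $\mathcal A_\delta=\Lambda K_\delta\Lambda$. This is a Hilbert--Schmidt operator on $l^2$. If $\mu_k$ are its nonzero eigenvalues, then $L(\omega,\delta)$ is distributed as $\sum_k\mu_k(E_k-1)$. For $\omega_t=1/t$, comparing coefficients in \eqref{log} gives $\sum_tc_{tk}c_{tl}/t=\mathbf 1\{k=l\}/k$. The eigenvalues are then $1/2,1/3,\dots$ for every $\delta$, which proves sufficiency.

\medskip\emph{Step 2: second-order perturbation.} Assume now that the laws agree up to location and scale. The cumulants $(m-1)!\sum_k\mu_k^m$, $m\ge2$, determine the $\mu_k$, so the nonzero spectra of the $\mathcal A_\delta$ are proportional, with multiplicities. The operator $K_\delta$ is analytic in $\delta\in(-1,1)$, and $K_0=\diag(0,1,1,\dots)$. Letting $\delta\to0$ shows that the nonzero eigenvalues of $\mathcal A_\delta$ are
\begin{equation}\label{spec}
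a(\delta)\,\omega_t,\quad t\ge2,\qquad\text{where }a(\delta)=\|\mathcal A_\delta\|/\|\mathcal A_0\|.
\end{equation}
Since $K_{-\delta}(s,t)=(-1)^{s+t}K_\delta(s,t)$, this extends to negative $\delta$, and $a$ is even.

By \eqref{spec}, no nonzero eigenvalue of $\mathcal A_0$ splits. For $t\ge2$, applying the Riesz projection to the $t$th basis vector therefore gives an eigenvector $z(\delta)$ for $a(\delta)\omega_t$ that is analytic near $0$. Thus $a$ is analytic near $0$, and we write $a=1+(r-1)\delta^2+O(\delta^4)$. Let $f$ be the multiple of $K_\delta\Lambda z$ with $f_t=1$. Then $f_s=O(\delta)$ for $s\neq t$, and
\begin{equation}\label{eig}
a f_s=\sum_{k\ge1}K_\delta(s,k)\frac{\omega_k}{\omega_t}f_k .
\end{equation}
The coefficient of $\delta$ in $K_\delta(s,k)$ is $-1$ for $\{s,k\}=\{1,2\}$, is $1$ for the other adjacent pairs, and is $0$ otherwise. The coefficient of $\delta^2$ in $K_\delta(t,t)$ is $-4$ for $t=2$ and $0$ for $t\ge3$.

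The terms of order $\delta$ in \eqref{eig} give $(1-\omega_s/\omega_t)f_s'(0)=1$ for $s=t\pm1\ge2$, and $f_1'(0)=-1$ if $t=2$. In particular $\omega_{t+1}\ne\omega_t$, and we may define
\[
q_t=\frac{\omega_{t+1}}{\omega_t-\omega_{t+1}},\qquad\text{so that}\qquad\frac{\omega_{t+1}}{\omega_t}=\frac{q_t}{1+q_t},\qquad t\ge2 .
\]
The terms of order $\delta^2$ in row $s=t$ give
\begin{equation}\label{arith}
\omega_1/\omega_2=3+r-q_2,\qquad q_t-q_{t-1}=r\quad(t\ge3).
\end{equation}
As $\omega_t\to0$, infinitely many $q_t$ are positive. Hence $r\ge0$, and $\omega_t$ is eventually strictly decreasing.

\medskip\emph{Step 3: fourth-order perturbation.} Take $t$ large, and put
\[
y_i=\frac{\omega_{t+i}}{\omega_t},\qquad \eta=\frac{\delta}{1+\delta^2},\qquad b=\frac{1-\delta^2}{(1+\delta^2)a}=1-(1+r)\eta^2-b_2\eta^4+O(\eta^6).
\]
The number $b_2$ does not depend on $t$. We apply to \eqref{eig} the identity
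\[
(1+\delta^2)\delta^{|s-k|}-\delta\big(\delta^{|s-1-k|}+\delta^{|s+1-k|}\big)=(1-\delta^2)\mathbf 1\{s=k\}.
\]
The last two terms of \eqref{kernel} are $O(\delta^{s-1})$ in row $s$, so
\[
(1-by_i)f_{t+i}=\eta(f_{t+i-1}+f_{t+i+1})+O(\eta^6),\qquad|i|\le3 .
\]
We obtain in turn $f_{t\pm3}=O(\eta^2)$, then $f_{t\pm2}=\eta f_{t\pm1}/(1-y_{\pm2})+O(\eta^3)$, and then
\[
\Big(1-by_{\pm1}-\frac{\eta^2}{1-y_{\pm2}}\Big)f_{t\pm1}=\eta+O(\eta^4).
\]
Insert this in the equation for $i=0$ and compare coefficients of $\eta^4$. With $q=q_t$, \eqref{arith} gives
\begin{align*}
b_2&=\sum_\pm\frac1{(1-y_{\pm1})^2}\Big(\frac1{1-y_{\pm2}}-(1+r)y_{\pm1}\Big)\\
&=\frac{(q+1)^3(q+r+1)}{2q+r+1}-\frac{(q-r)^3(q-2r)}{2q-3r+1}-(1+r)\{q(q+1)+(q-r)(q-r+1)\}.
\end{align*}
If $r>0$, this holds for infinitely many $q$, so the rational function on the right is constant. At $q=-(r+1)/2$ only the first denominator vanishes, so its numerator must vanish too. That is, $(1-r)^3(1+r)=0$. Hence $r\in\{0,1\}$.

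\medskip\emph{Step 4: $r=0$ is impossible.} If $r=0$, then after rescaling $\omega_t=\varrho^t$ for $t\ge2$ and $\omega_1=(1+d)\varrho$, with $0<\varrho<1$ and $d>-1$. As $\delta\to1$, $K_\delta(s,t)/(1-\delta^2)$ tends to $\min(s,t)$ and is bounded in modulus by $\sqrt{st}$. So $\mathcal A_\delta/(1-\delta^2)$ converges in Hilbert--Schmidt norm to the trace class operator $(\sqrt{\omega_s\omega_t}\min(s,t))_{s,t}$. By \eqref{spec}, its nonzero eigenvalues are $A\varrho^k$, $k\ge1$, for some $A>0$.

The $k$th elementary symmetric function of the eigenvalues equals the sum of the principal $k\times k$ minors. With $t_0=0$, and summing over the gaps $t_i-t_{i-1}$, this reads
\[
A^k\prod_{i=1}^k\frac{\varrho^i}{1-\varrho^i}=\sum_{t_1<\dots<t_k}\prod_{i=1}^k\omega_{t_i}(t_i-t_{i-1})=P(\varrho^k)\prod_{i=1}^k\frac{\varrho^i}{(1-\varrho^i)^2},
\]
where $P(z)=1+d(1-z)^2$. Thus $P(\varrho^k)=A^k\prod_{i\le k}(1-\varrho^i)$. Since $P(0)>0$, letting $k\to\infty$ gives $A=1$. Then $P(\varrho z)=(1-\varrho z)P(z)$ at all points $z=\varrho^k$, and hence identically. The two sides have different degrees, a contradiction.

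\medskip\emph{Step 5: $r=1$.} Now $q_t=t+d$ for some $d$, so after rescaling $\omega_t=1/(t+d)$ for $t\ge2$. The operator $\mathcal A_\delta$ has the same nonzero spectrum as $K_\delta^{1/2}\Lambda^2K_\delta^{1/2}$. The norm distance from the latter to $K_\delta^{1/2}\diag(1/t)K_\delta^{1/2}$ is at most
\[
\sum_{t\ge1}|\omega_t-1/t|\,K_\delta(t,t)\le\sum_{t\ge1}|\omega_t-1/t|\,(1-\delta^{2t}),
\]
which tends to $0$ as $\delta\to1$. By Step 1, the ratio of the second eigenvalue of $\mathcal A_\delta$ to the first tends to $2/3$. By \eqref{spec} this ratio equals $(2+d)/(3+d)$, so $d=0$. Finally, \eqref{arith} gives $\omega_1=2\omega_2=1$. Hence $\omega_t=1/t$ for all $t\ge1$. \qed

\end{document}
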